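# Necessary and Sufficient Conditions for Repairing an Arbitrary Prior in the High-Dimensional Normal Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparks, Khare and Ghosh (2015) found that standard $g$-priors can be inconsistent in the sup norm when the number of regressors $p$ is proportional to the sample size $n$. We give one remedy for all proper priors in the normal linear model with a full-rank design and unknown variance. Each such prior is within total variation distance $\varepsilon$ of an explicit prior whose posterior, for every data set with nonzero residuals, keeps all coefficients within about $\sqrt{2\log(p/\varepsilon)}$ standard errors of least squares. This holds when $p\to\infty$, $p/n\to\alpha<1$ and $\log(1/\varepsilon)=o(n)$. For known variance we give a necessary and sufficient condition for a closed error region to admit such a repair, and we find the best radius in every norm up to universal constants. For proper hyper-$g$ priors, with well-conditioned designs and $\alpha>0$, the radius above is optimal. In that setting, for bounded signals and $\varepsilon\to0$, the repair keeps the full first-order gain from shrinkage.

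## 1 Introduction

The $g$-prior of Zellner (1986), with its empirical and hierarchical versions (George and Foster, 2000; Liang et al., 2008), owes much of its popularity to shrinkage. When $p$ is comparable to $n$, shrinkage can remove a fixed fraction of the prediction error of least squares.

Sparks, Khare and Ghosh (2015) showed that this gain can have a serious cost. Least squares estimates all coefficients consistently, in the sup norm, even when $p/n\to\alpha\in(0,1)$. The empirical Bayes and hyper-$g$ posteriors do not. They fail, for instance, when the prior mean is wrong by a fixed amount in a single coordinate. Those authors saw no evident remedy in the empirical Bayes case, and they asked what role the tails of the prior play.

This raises a question about every informative prior. How much of it must be given up to make the posterior as reliable as least squares on each coefficient? We show that an arbitrarily small part is enough, and we determine how small that part can be. The construction is the same for all priors. Draw the parameter from the original prior. With probability $1-\varepsilon$, stop. Otherwise move it by a prescribed random step, and repeat.

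Compromises between Bayes and minimax behavior go back to Hodges and Lehmann (1952), the limited translation rules of Efron and Morris (1971), and Bickel (1983). Those works concern point estimators. Contaminated priors and priors of bounded influence are also classical (Berger and Berliner, 1986; Pericchi and Smith, 1992). Sup-norm contraction of posteriors is known for particular families of priors (Castillo, 2014; Hoffmann, Rousseau and Schmidt-Hieber, 2015), and in sparse regression under coherence conditions (Castillo, Schmidt-Hieber and van der Vaart, 2015). Müller and Norets (2016) prove the existence of priors whose credible sets have frequentist coverage.

Closest in method are priors that add variation along a least favorable direction, or that orthogonalize a low-dimensional target (Yang, 2019; Ray and van der Vaart, 2020; Linero, 2021; Castillo et al., 2024). Our choice of directions comes from that literature. Our results differ from it in three ways. First, the starting prior is arbitrary, and is barely changed. Second, the guarantee covers all $p$ coefficients at once and holds data set by data set, with no condition on the true coefficients. Third, the sufficient conditions are matched by necessary ones.

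The proofs combine two familiar objects. One is the resolvent of a Markov kernel. The other is the mixture likelihood ratio of Robbins (1970), which also underlies the e-posterior of Grünwald (2023). In one dimension, the repair of a point mass with steps of fixed length is a two-sided geometric lattice prior, of the kind proposed by Mallows (1978). The result for general norms uses Talagrand's (1987) majorizing measure theorem.

Section 2 gives the construction and the sup-norm bound. Section 3 gives the necessary and sufficient condition for general regions and treats every norm. Section 4 returns to $g$-priors. Each of these sections closes with a discussion, and Section 5 summarizes. Longer proofs are in the Appendix.

## 2 Arbitrary Prior Model

Let $Y=X\beta+e$, where $X$ is $n\times p$ with rank $p<n$. Put $V=(X^TX)^{-1}$ and $d=n-p$. Let $\hat\beta$ be the least squares estimator, $S$ the residual sum of squares, and $\hat\sigma^2=S/d$. We consider only data with $S>0$. The following assumptions are taken from Sparks et al. (2015).

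- **(A1)** $e\sim N_n(0,\sigma^2I)$.
- **(A2)** $p/n\to\alpha\in[0,1)$.
- **(A3)** The eigenvalues of $nV$ lie in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

Posteriors are always computed under (A1). The other two assumptions are used only where stated. Priors are probability measures, $\|\cdot\|_{TV}$ is the largest difference over events, and $|\cdot|$ is the Euclidean norm. We write $P_0,E_0$ for probability and expectation at the true value $(\beta_0,\sigma_0)$. The standardized sup norm is
$$\|b\|_V=\max_j |b_j|/\sqrt{V_{jj}}.$$
Under (A3) it is of the same order as $\sqrt n\,\|b\|_\infty$.

**Definition.** Let $K$ be a Markov kernel on the parameter space and let $0<\varepsilon<1$. The *$\varepsilon$-repair* of a prior $\Pi$ is
$$\Pi^\varepsilon=(1-\varepsilon)\sum_{k\ge0}\varepsilon^k\,\Pi K^k .$$

The first lemma holds in any model with positive, jointly measurable densities $f_\omega(x)$. Let $m$ and $m^\varepsilon$ be the marginal densities of the data under $\Pi$ and $\Pi^\varepsilon$, and define
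$$\mathcal E(\omega,x)=\frac{\int f_{\omega'}(x)\,K(\omega,d\omega')}{f_\omega(x)} .$$

**Lemma 1.** *For every prior $\Pi$:*

1. *$\|\Pi^\varepsilon-\Pi\|_{TV}\le\varepsilon$ and $m^\varepsilon\ge(1-\varepsilon)m$;*
2. *$\int\|\Pi^\varepsilon(\cdot\mid x)-\Pi(\cdot\mid x)\|_{TV}\,m(x)\,dx\le\varepsilon$;*
3. *$\int\mathcal E(\omega,x)\,\Pi^\varepsilon(d\omega\mid x)\le1/\varepsilon$ for every $x$ with $m^\varepsilon(x)<\infty$.*

**Proof.** We have $\Pi^\varepsilon=(1-\varepsilon)\Pi+\varepsilon\,\Pi^\varepsilon K$, which gives part 1. Let $m_1$ be the marginal density under $\Pi^\varepsilon K$, so that $m^\varepsilon=(1-\varepsilon)m+\varepsilon m_1$. The integral in part 3 equals $m_1/m^\varepsilon\le1/\varepsilon$.

The distance in part 2 is at most $\varepsilon m_1/m^\varepsilon=\varepsilon u/(1-\varepsilon+\varepsilon u)$, where $u=m_1/m$. This is concave in $u$, and $u$ has mean one under $m$. Jensen's inequality completes the proof. ∎

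Thus the repaired posterior avoids any parameter value whose likelihood would, on average, be greatly increased by one step of $K$. We will also use the following bound for two arbitrary priors:
$$\int\|\Pi'(\cdot\mid x)-\Pi(\cdot\mid x)\|_{TV}\,m(x)\,dx\le2\|\Pi'-\Pi\|_{TV}.\tag{1}$$
It follows from the triangle inequality, since the two joint laws, and the two marginal laws, differ by at most $\|\Pi'-\Pi\|_{TV}$.

In the linear model, let $K$ make one of two moves from $(\beta,\sigma)$, each with probability $1/2$.

- *Location step.* Choose $j$ uniformly from $\{1,\dots,p\}$ and draw a standard Cauchy variable $t$. Add $t\sigma Ve_j/\sqrt{V_{jj}}$ to $\beta$.
- *Scale step.* Draw $u$ uniformly from $(0,1)$. Add an independent $N_p(0,(1-u)\sigma^2V)$ vector to $\beta$, and then replace $\sigma^2$ by $u\sigma^2$.

This kernel depends only on the design. It is the one used in this section and in Section 4.

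**Lemma 2.** *Let $R>0$ and $0<h\le1/2$.*

1. *If $\|\beta-\hat\beta\|_V\ge\sigma R$, then $\mathcal E\ge e^{R^2/2}/\{3p(2+R^2)\}$.*
2. *If $\hat\sigma^2\le(1-h)\sigma^2$, then $\mathcal E\ge e^{dh^2/4}/(12\sqrt d)$.*

The proof is in the Appendix. We can now state the first main result.

**Theorem 1.** *For every design of rank $p<n$, every prior $\Pi$ on $(\beta,\sigma)$, every $Y$ with $S>0$, and all $R>0$ and $0<h\le1/2$,*
$$\Pi^\varepsilon\Big(\|\beta-\hat\beta\|_V\ge\frac{\hat\sigma R}{\sqrt{1-h}}\;\Big|\;Y\Big)\le\frac{3p(2+R^2)e^{-R^2/2}+12\sqrt d\,e^{-dh^2/4}}{\varepsilon}.$$

**Proof.** On the stated event, one of the two hypotheses of Lemma 2 holds. Apply Markov's inequality and part 3 of Lemma 1 to each. ∎

From now on, write $r_n=\sqrt{2\log(p/\varepsilon_n)}$.

**Corollary 1.** *Assume (A1), (A2) and $\log(1/\varepsilon_n)=o(n)$. Let $\Pi_n$ be arbitrary priors, which may be chosen using the data.*

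1. *Under (A3), for every sequence $\beta_{0n}$, every $\sigma_0$ and every $\delta>0$,*
$$\Pi_n^{\varepsilon_n}(\|\beta-\beta_{0n}\|_\infty>\delta\mid Y)\to0\quad\text{a.s.}$$
2. *If $r_n\to\infty$, then for every $\delta>0$,*
$$\sup_Y\Pi_n^{\varepsilon_n}\big(\|\beta-\hat\beta\|_V\ge(1+\delta)\hat\sigma r_n\mid Y\big)\to0,$$
$$\sup_{\beta_0,\sigma_0}E_0\,\Pi_n^{\varepsilon_n}\big(\|\beta-\beta_0\|_V\ge(1+\delta)\sigma_0(r_n+\sqrt{2\log p})\mid Y\big)\to0 .$$

### 2.1 Interpretations and Implications

Part 1 of Corollary 1 is posterior consistency as defined by Sparks et al. (2015), with no exceptional parameter values. Theorem 1 holds separately for each prior and each $Y$, so it applies to a prior with an estimated $g$. This supplies a remedy for the empirical Bayes model. The proof of Theorem 1 also covers an improper $\Pi$ whenever the repaired posterior is proper.

Suppose that $p\to\infty$ and that $\varepsilon_n\to0$ with $\log(1/\varepsilon_n)=o(\log p)$. On data that the original prior predicts, the posterior is then asymptotically unchanged, by Lemma 1. On all data, it concentrates in a Bonferroni rectangle of $(1+o(1))\sqrt{2\log p}$ standard errors. Under (A3) it contracts at the minimax sup-norm rate $\sqrt{(\log p)/n}$, uniformly over $\mathbb R^p$.

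In this regime the radius about the truth is $2\sqrt{2\log p}$, and no result covering all priors can have a smaller constant. To see this, take $V=I$ and $\sigma=1$, and let the $\beta_j$ be independent and uniform on $\{0,R\}$, with $R=(2-\delta)\sqrt{2\log p}$. A posterior draw differs from the generating value in each coordinate, independently, with probability at least $\Phi(-R/2)$. Since $p\,\Phi(-R/2)\to\infty$, its sup-norm error is $R$ with probability tending to one. By (1), the same is true after any modification that vanishes in total variation.

## 3 Known-Variance Model

We next ask which guarantees can be obtained for all priors, by any method, and at what cost. Put
$$\theta=V^{-1/2}\beta,\qquad y=V^{-1/2}\hat\beta,\qquad a_j=V^{1/2}e_j/\sqrt{V_{jj}} .$$
Then $|a_j|=1$ and $\|\beta\|_V=\max_j|\langle a_j,\theta\rangle|$. Let $\Lambda$ be the largest eigenvalue of the matrix $(\langle a_i,a_j\rangle)$, which is the correlation matrix of $\hat\beta$. Under (A3), $\Lambda\le\lambda_{\max}/\lambda_{\min}$. In this section $\sigma=1$, so $y\sim N_p(\theta,I)$.

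Let $A\subset\mathbb R^p$ be a closed set of unacceptable errors, and let $0<\eta<1$. Call a prior $\Pi'$ *$(A,\eta)$-safe* if $\Pi'(y-\theta\in A\mid y)\le\eta$ for every $y$. The cost of safety is
$$\varepsilon^*(A,\eta)=\sup_\Pi\ \inf\{\|\Pi'-\Pi\|_{TV}:\Pi'\text{ is }(A,\eta)\text{-safe}\},$$
where an empty infimum is taken to be one. It is governed by the largest mass that a sub-Gaussian measure can place on $A$:
$$\kappa(A)=\sup\Big\{\lambda(A):\ \lambda\ge0,\ \int_A e^{\langle s,z\rangle}\lambda(dz)\le e^{|s|^2/2}\text{ for all }s\in\mathbb R^p\Big\}.$$

**Lemma 3.** *For closed $A$, $\kappa(A)$ is the infimum of $\mu(\mathbb R^p)$ over measures $\mu\ge0$ such that*
$$\int e^{\langle s,z\rangle-|s|^2/2}\,\mu(ds)\ge1\quad\text{for all }z\in A.\tag{2}$$

**Theorem 2.** *For every closed $A$ and every $\eta\in(0,1)$,*
$$\frac{(1-\eta)\kappa(A)}{\eta+(1-\eta)\kappa(A)}\ \le\ \varepsilon^*(A,\eta)\ \le\ \frac{\kappa(A)}{\eta}.$$
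*For each $\varepsilon\in(\kappa(A)/\eta,1)$ there is one translation kernel whose $\varepsilon$-repair makes every prior $(A,\eta)$-safe.*

*In particular, for closed sets $A_n\subset\mathbb R^{p_n}$, there is a sequence $\eta_n\to0$ with $\varepsilon^*(A_n,\eta_n)\to0$ if and only if $\kappa(A_n)\to0$.*

The ratio of the two bounds tends to one when $\eta\to0$ and $\kappa(A)/\eta\to0$. In that regime the repair of Section 2, with a suitable kernel, has the least possible worst-case cost, including the constant.

Now let $\|\cdot\|$ be any nonzero seminorm on $\mathbb R^p$, and let $Z\sim N_p(0,I)$. Put
$$w=E\|Z\|,\qquad\tau=\max_{|z|=1}\|z\|,\qquad R^*(\varepsilon,\eta)=\inf\{R>0:\varepsilon^*(\{\|z\|\ge R\},\eta)\le\varepsilon\}.$$
The number $w$ is the risk of least squares in this seminorm, and so is the minimax risk over $\mathbb R^p$.

**Theorem 3.**

1. *There are universal constants $0<c<C$ such that, for every $p$, every nonzero seminorm and all $\varepsilon,\eta\in(0,1/5]$,*
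$$c\Big(w+\tau\sqrt{\log\tfrac1{\varepsilon\eta}}\Big)\le R^*(\varepsilon,\eta)\le C\Big(w+\tau\sqrt{\log\tfrac1{\varepsilon\eta}}\Big).$$
2. *For $A=\{z:\max_j|\langle a_j,z\rangle|\ge R\}$,*
$$\big(1+\Lambda e^{R^2/2}/p\big)^{-1}\le\kappa(A)\le2pe^{-R^2/2}.$$
3. *For fixed $\varepsilon,\eta\le1/5$ and $p\to\infty$, we have $R^*\sim\sqrt p$ for the Euclidean norm and $R^*\sim p$ for the $\ell_1$ norm.*

The proofs of these three results are in the Appendix.

### 3.1 Interpretations and Implications

Part 1 of Theorem 3 says that, for any given norm, every prior is close to one whose posterior contracts at the minimax rate in that norm. The constants do not depend on the dimension, the design or the norm. Examples include the supremum of a fitted curve and the operator norm of a coefficient matrix.

The upper bound extends to unknown variance. Replace the location step of Section 2 by a translation $\sigma s$, with $s$ drawn from a normalized solution $\mu$ of (2) for $A=\{\|z\|\ge R\}$. The proof of Theorem 1 then gives the same inequality for $\|y-\theta\|$, with $2\mu(\mathbb R^p)$ as the first term of the numerator.

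Bickel and Ritov (2003) and Ritov et al. (2014) stress that a regularized estimator, Bayesian or not, cannot serve every linear functional equally well. Taking $\|z\|=\max_{t\in T}|\langle t,z\rangle|$ shows what is possible for a compact class $T$ of functionals. For fixed $\varepsilon$ and $\eta$, the attainable radius is of the order of the Gaussian width of $T$.

The exact radius is determined by sub-Gaussian measures, and can exceed the Gaussian quantile. The flat-prior posterior has Euclidean radius $\sim\sqrt p$, in agreement with part 3. Its $\ell_1$ radius is $\sim p\sqrt{2/\pi}$. In the $\ell_1$ norm, therefore, safety near an arbitrary prior costs exactly a factor $\sqrt{\pi/2}$.

The repair can also retain contraction rates already known for $\Pi$. Suppose that $\Pi$ satisfies the usual prior mass, sieve and global entropy conditions for a rate $\delta_n$ in the norm $|X\beta|/\sqrt n$ (Ghosal and van der Vaart, 2007). Take $\varepsilon=\eta=1/p$ and steps uniform on $\{\pm Ra_j\}$, with $R^2=2\log(2p^3)$. The proof of Theorem 3 shows that this repair is safe at standardized sup-norm radius $R$.

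Prior masses are at least $1-1/p$ times their original values. Enlarging the sieve by all sums of at most $k$ steps adds at most $k\log(2p+1)$ to its entropy, and at most $p^{-k-1}$ to the mass outside it. With $k=\lfloor Cn\delta_n^2/\log p\rfloor$, all three conditions hold at a rate of the same order.

## 4 Hierarchical $g$-Prior Model

We return to unknown variance. Let $\Pi_n$ be given by
$$\beta\mid g,\sigma\sim N_p(\gamma_n,\,g\sigma^2V),\qquad(g,\sigma)\sim\pi,\tag{3}$$
where $\pi$ is a fixed probability measure with full support on $(0,\infty)^2$. This includes a proper hyper-$g$ prior combined with a proper inverse gamma prior on $\sigma^2$.

The lower bound in Theorem 2 uses a point mass and requires safety at every $y$. The next result shows that the radius $r_n$ is also necessary for the prior (3), even under an ordinary frequentist criterion. Let
$$\Theta_n=\{(\beta,\sigma):1\le\sigma\le2,\ |X(\beta-\gamma_n)|^2\le n\sigma^2\}.$$

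**Theorem 4.** *Assume (A1)–(A3) with $\alpha>0$. Let $\Pi_n$ be as in (3), and let $\varepsilon_n\to0$.*

1. *For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, whenever $\|\Pi_n'-\Pi_n\|_{TV}\le\varepsilon_n$,*
$$\sup_{(\beta_0,\sigma_0)\in\Theta_n}E_0\,\Pi_n'\Big(\min\{\|\beta-\hat\beta\|_V,\|\beta-\beta_0\|_V\}\ge\sigma_0\min\{(1-\delta)r_n,c_\delta\sqrt n\}\;\Big|\;Y\Big)\to1 .$$
2. *There are priors $\Pi_n'$ within distance $\varepsilon_n$ of $\Pi_n$ such that*
$$\sup_{\Theta_n}E_0\,\Pi_n'(\|\beta-\beta_0\|_\infty>\delta\mid Y)\to0\quad\text{for every }\delta>0$$
*if and only if $\log(1/\varepsilon_n)=o(n)$.*

It remains to check that the repair preserves the reason for using a $g$-prior. Lemma 1 shows this on average under the prior. We now show it at each bounded true signal.

Put $b=\beta_{0n}-\gamma_n$. For an integer $k\ge0$, define
$$\rho_n(k)=\frac1{p\sigma_0^2}\min_{|J|\le k}\big\{b^TV^{-1}b-b_J^T(V_{JJ})^{-1}b_J\big\},$$
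where the second term is zero for empty $J$. Under the loss $|X(\tilde\beta-\beta_{0n})|^2/(p\sigma_0^2)$, least squares has risk one. The $g$-prior estimator with the best value of $g$, chosen with knowledge of the truth, has risk $\rho_n(0)/(1+\rho_n(0))$.

**Theorem 5.** *Assume (A1)–(A3) with $\alpha>0$, and let $\Pi_n$ be as in (3). Suppose that $\sigma_0$ is fixed, $|\beta_{0n}-\gamma_n|$ is bounded, and $\varepsilon_n\to0$. Let $k_n\ge0$ satisfy $k_n\log(p/\varepsilon_n)=o(n)$. Then the posterior mean $\bar\beta$ under $\Pi_n^{\varepsilon_n}$ satisfies*
$$\frac{|X(\bar\beta-\beta_{0n})|^2}{p\sigma_0^2}\le\frac{\rho_n(k_n)}{1+\rho_n(k_n)}+o_{P_0}(1).$$

Both theorems are proved in the Appendix.

### 4.1 Interpretations and Implications

When $\log(1/\varepsilon_n)=o(n)$, Corollary 1 and Theorem 4 identify $r_n$ as the best first-order radius about least squares, among all priors within $\varepsilon_n$ of (3). They also measure how deep the inconsistency found by Sparks et al. (2015) lies. Moving any subexponentially small amount of prior mass is enough to obtain consistency uniformly on $\Theta_n$. Moving an exponentially small amount is not enough, whatever tails the new prior has.

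With $k_n=0$, Theorem 5 says that the repaired estimator does as well, to first order, as the oracle choice of $g$. When $\log(1/\varepsilon_n)=o(n)$ we may also take $k_n=1$, and
$$\rho_n(1)=\rho_n(0)-\|b\|_V^2/(p\sigma_0^2).$$
If $|b|$ is bounded and $\|b\|_\infty$ stays away from zero, the repaired estimator therefore beats that oracle by a fixed margin. These are the signals responsible for the inconsistency in Theorem 3 of Sparks et al. (2015). At such signals the repair restores consistency and also improves prediction.

## 5 Summary

In the normal linear model with a full-rank design and $p/n\to\alpha<1$, a single small modification gives every prior a posterior with the sup-norm reliability of least squares. For known variance, the cost of an arbitrary closed error region is determined by the quantity $\kappa$, and this gives the optimal radius in every norm up to universal constants. For the hierarchical $g$-priors of Section 4, the sup-norm radius is optimal and the gain from shrinkage is retained at bounded signals.

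We have proved a sharp risk comparison at fixed parameter values only for $g$-priors. We do not claim frequentist coverage for credible sets centered at a shrinkage estimator. The computational cost of sampling from repaired posteriors remains to be studied.

## Appendix: Proofs

**Proof of Lemma 2.** We use the density of the sufficient statistic $(\hat\beta,S)$. For $S>0$ it is bounded in $(\beta,\sigma)$, so the marginal density is finite under every prior.

Put $z_j=(\hat\beta_j-\beta_j)/(\sigma\sqrt{V_{jj}})$. A location step $(j,t)$ multiplies the likelihood by $e^{tz_j-t^2/2}$. With $G\sim N(0,1)$, Jensen's inequality gives
$$\int\frac{e^{tz-t^2/2}}{\pi(1+t^2)}\,dt=\sqrt{\frac2\pi}\,e^{z^2/2}\,E\frac1{1+(z+G)^2}\ge\sqrt{\frac2\pi}\,\frac{e^{z^2/2}}{2+z^2}.$$
The last expression increases with $|z|$. A location step with index $j$ has probability $1/(2p)$, and $\sqrt{2\pi}<3$. This proves part 1.

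Put $q=\hat\sigma^2/\sigma^2$. After averaging over its Gaussian vector, a scale step leaves the density of $\hat\beta$ unchanged. It changes the law of $S$ from $\sigma^2\chi^2_d$ to $u\sigma^2\chi^2_d$. Hence
$$\mathcal E\ge\frac12\int_0^1u^{-d/2}\exp\Big\{-\frac{dq}2\Big(\frac1u-1\Big)\Big\}\,du .$$
This bound decreases in $q$, so we may take $q=1-h$. For $u=qe^{-x}$ with $0\le x\le d^{-1/2}$, the logarithm of the integrand is
$$\frac d2(q-1-\log q)-\frac d2(e^x-1-x)\ge\frac{dh^2}4-\frac12 .$$
These values of $u$ fill an interval of length at least $(1-e^{-1})/(2\sqrt d)$. Since $e^{-1/2}(1-e^{-1})>1/3$, part 2 follows. ∎

**Proof of Corollary 1.** For fixed $h$, the second term in Theorem 1 tends to zero, because $d/n\to1-\alpha$ and $\log(1/\varepsilon_n)=o(n)$.

For part 1, take $h=1/2$ and $R=\delta'\sqrt n$ with any $\delta'>0$. The first term then tends to zero as well. Under (A3), the posterior therefore concentrates on $\|\beta-\hat\beta\|_\infty\le\hat\sigma\delta'\sqrt{2\lambda_{\max}}$. Gaussian and chi-squared tail bounds, with the Borel–Cantelli lemma, give $\|\hat\beta-\beta_{0n}\|_\infty\to0$ and $\hat\sigma\to\sigma_0$ almost surely. As $\delta'$ is arbitrary, part 1 follows.

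For part 2, take $R=(1+\delta/2)r_n$ and a small fixed $h$. The first term equals $3(2+R^2)e^{-(R^2-r_n^2)/2}$, which tends to zero. This proves the first limit. The second follows from the first, applied with a smaller $\delta$. Indeed, $\hat\sigma/\sigma_0\to1$ in probability uniformly in the parameters, and
$$P_0\big(\|\hat\beta-\beta_0\|_V>\sigma_0(\sqrt{2\log p}+x)\big)\le2e^{-x^2/2},$$
which we use with $x=\delta r_n/3$. ∎

**Proof of Lemma 3.** Write $e_s(z)=e^{\langle s,z\rangle-|s|^2/2}$. If $\lambda$ is admissible in the definition of $\kappa(A)$ and $\mu$ satisfies (2), then
$$\lambda(A)\le\int\!\!\int_A e_s(z)\,\lambda(dz)\,\mu(ds)\le\mu(\mathbb R^p).$$

For the converse, first let $A$ be compact and nonempty. Let $\lambda$ range over the probability measures on $A$, a weakly compact convex set. Let $\mu$ range over the finitely supported probability measures on $\mathbb R^p$, a convex set. The double integral is affine in each argument and continuous in $\lambda$. Under these conditions the minimax theorem of Fan (1953) gives
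$$\sup_\mu\min_{z\in A}\int e_s(z)\,\mu(ds)=\min_\lambda\sup_s\int e_s(z)\,\lambda(dz)=\frac1{\kappa(A)}.$$
Rescaling a nearly optimal $\mu$ gives a solution of (2) with mass arbitrarily close to $\kappa(A)$.

For closed $A$, apply this to $A\cap[-L,L]^p$, whose value of $\kappa$ is at most $\kappa(A)$. Then add the measure $e^{-L^2/2}\sum_j(\delta_{Le_j}+\delta_{-Le_j})$, where $e_j$ denotes the $j$th coordinate vector. It satisfies (2) outside the cube, and its mass tends to zero as $L\to\infty$. ∎

**Proof of Theorem 2.** Let $\kappa(A)/\eta<\varepsilon<1$. By Lemma 3 there is a solution $\mu$ of (2) with mass $\varepsilon\eta$. Let $K$ add to $\theta$ a draw from $\mu/(\varepsilon\eta)$. Then $\mathcal E(\theta,y)\ge1/(\varepsilon\eta)$ whenever $y-\theta\in A$. Lemma 1 and Markov's inequality show that $\Pi^\varepsilon$ is $(A,\eta)$-safe for every $\Pi$. This proves the upper bound, which is trivial if $\kappa(A)\ge\eta$.

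For the lower bound, take $\Pi=\delta_0$. A prior at distance $\varepsilon<1$ from $\Pi$ has the form $(1-\varepsilon)\delta_0+\varepsilon\nu$, with $\nu(\{0\})=0$. If it is safe and $y\in A$, the posterior probability of $\theta=0$ is at most $\eta$. Equivalently,
$$(1-\varepsilon)(1-\eta)\le\varepsilon\eta\int e^{\langle s,y\rangle-|s|^2/2}\,\nu(ds)\qquad(y\in A).$$
A multiple of $\nu$ thus satisfies (2), and Lemma 3 gives
$$\kappa(A)\le\frac{\varepsilon\eta}{(1-\varepsilon)(1-\eta)}.\tag{4}$$
Rearranging yields the lower bound.

In the final assertion, necessity follows from the lower bound. For sufficiency, choose $\eta_n\to0$ with $\kappa(A_n)/\eta_n\to0$. ∎

**Proof of Theorem 3.** We use Talagrand's comparison inequality in the following form (Talagrand, 1987; see Vershynin, 2018, Theorems 8.5.5 and 8.6.1). There is a universal constant $C_0$ with this property. If a centered random vector $W$ satisfies $P(|\langle a,W\rangle|\ge x)\le2e^{-x^2/2}$ for all unit vectors $a$ and all $x>0$, then for every seminorm and every $u>0$,
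$$P\big(\|W\|>C_0(w+\tau u)\big)\le2e^{-u^2}.$$

*Part 1.* Let $A=\{\|z\|\ge R\}$, and let $\lambda$ be an admissible measure carried by $A$. Its mass is at most one, as is seen by taking $s=0$. Symmetrize $\lambda$, put the remaining mass at the origin, and let $W$ have the resulting law. Chernoff's bound for $\lambda$ shows that $W$ satisfies the hypothesis above. Also $P(\|W\|\ge R)=\lambda(A)$.

Hence $\kappa(A)\le2e^{-u^2}$ when $R>C_0(w+\tau u)$. Take $u^2=\log\{2/(\varepsilon\eta)\}$ and apply Theorem 2 to obtain the upper bound.

The standard Gaussian measure restricted to $A$ is admissible. So if $\varepsilon^*(A,\eta)\le\varepsilon$, the lower bound of Theorem 2, in the form (4), gives
$$P(\|Z\|\ge R)\le\kappa(A)\le\tfrac{25}{16}\varepsilon\eta\le\tfrac1{16}.\tag{5}$$
There is a unit vector $a$ with $\|Z\|\ge\tau|\langle a,Z\rangle|$. It follows from (5) that $R\ge c\tau\sqrt{\log\{1/(\varepsilon\eta)\}}$ for a universal $c>0$. It also follows that $w\ge\tau\sqrt{2/\pi}$.

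The Gaussian Poincaré inequality gives $E\|Z\|^2\le w^2+\tau^2$. By the Paley–Zygmund inequality, $P(\|Z\|\ge w/2)\ge1/(4+2\pi)>1/16$. Thus $R>w/2$, and the lower bound follows.

*Part 2.* The measure $e^{-R^2/2}\sum_j(\delta_{Ra_j}+\delta_{-Ra_j})$ satisfies (2). This gives the upper bound.

Let $\lambda_0$ be uniform on the $2p$ points $\pm Ra_j$, all of which lie in $A$. For $s\neq0$, the power series of $\cosh$ shows that
$$\cosh(R\langle a_j,s\rangle)-1\le\frac{\langle a_j,s\rangle^2}{|s|^2}\{\cosh(R|s|)-1\}.$$
Since $\sum_j\langle a_j,s\rangle^2\le\Lambda|s|^2$,
$$e^{-|s|^2/2}\int e^{\langle s,z\rangle}\lambda_0(dz)\le1+\frac\Lambda p\,e^{R|s|-|s|^2/2}\le1+\frac\Lambda p\,e^{R^2/2}.$$
Dividing $\lambda_0$ by the last expression gives an admissible measure, and hence the lower bound.

*Part 3.* For $\mu=N_p(0,hI)$, the integral in (2) equals $(1+h)^{-p/2}\exp\{h|z|^2/(2+2h)\}$. Therefore, for each fixed $h>0$,
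$$\kappa(\{|z|^2\ge(1+h)p\})\le\{(1+h)e^{-h}\}^{p/2}\to0 .$$
With (5), this proves the Euclidean assertion. Since $\|z\|_1\le\sqrt p\,|z|$, it also gives $R^*\le(1+o(1))p$ for $\ell_1$. Finally, the uniform law on $\{-1,1\}^p$ is admissible, so $\kappa(\{\|z\|_1\ge p\})=1$. By (5), $R^*\ge p$. ∎

**Proof of Theorem 4.** Translate so that $\gamma_n=0$, and use the coordinates $(\theta,y)$ of Section 3. Put $\xi=\delta/10$ and
$$t=\min\{(1-\delta)r_n,\ c\sqrt n\},$$
where $c>0$ will be chosen small. Note that $t\to\infty$. We prove part 1 with threshold $(1-\delta)\sigma_0t$, which suffices because $\delta$ is arbitrary.

*Step 1: a change of measure.* Let $M$ be the joint law of $(g,\sigma,y,S)$ under $\Pi_n$. Given $(g,\sigma)$, the vector $x=y/(\sigma\sqrt{1+g})$ is standard normal and is independent of $S\sim\sigma^2\chi_d^2$.

Define a second law $Q$ as follows. Draw $(g_0,\sigma_0)$ from $\pi$ conditioned on $U=\{g\le\xi,\ 1\le\sigma\le2\}$. Draw $J$ uniformly from $\{1,\dots,p\}$, and draw $Z'\sim N_p(0,I)$. Put $\theta_0=\sigma_0(\sqrt{g_0}\,Z'+ta_J)$, and generate the data from $(\theta_0,\sigma_0)$.

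Under $Q$ we have $x:=y/(\sigma_0\sqrt{1+g_0})=Z+ua_J$, where $Z$ is standard normal and $u=t/\sqrt{1+g_0}$. The density of $(g_0,\sigma_0,y,S)$ with respect to $M$ is
$$L=\frac{1_U}{\pi(U)\,p}\sum_j\exp\{u\langle a_j,x\rangle-u^2/2\}.$$

Put $\varrho_j=\langle a_j,a_J\rangle$, so that $\sum_j\varrho_j^2\le\Lambda$. Under $Q$ we split the sum into three groups.

- At most $4\Lambda$ terms have $\varrho_j>1/2$. Each is at most $\exp\{t^2/2+O_Q(t)\}$.
- At most $\Lambda t^4$ terms have $t^{-2}<\varrho_j\le1/2$. Each has conditional mean $e^{u^2\varrho_j}\le e^{t^2/2}$.
- Each remaining term has conditional mean at most $e$.

Thus $L=O_Q(L_n)$, where $L_n=1+p^{-1}\exp(t^2/2+t^{3/2})$. For any statistic $\phi_n\in[0,1]$ and any $B>0$, we have $E_Q\phi_n\le Q(L>BL_n)+BL_nE_M\phi_n$. Consequently
$$L_nE_M\phi_n\to0\quad\Longrightarrow\quad E_Q\phi_n\to0.\tag{6}$$

*Step 2: the two posteriors agree under $Q$.* Since $t\le(1-\delta)r_n$ and $\varepsilon_n/p=e^{-r_n^2/2}$, we have $\varepsilon_nL_n\to0$. By (1) and (6), the distance between the posteriors under $\Pi_n'$ and $\Pi_n$ tends to zero in $Q$-mean. It therefore suffices to study the posterior under $\Pi_n$.

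*Step 3: the original posterior shrinks coordinate $J$.* Let $D$ be the set of $(g,\sigma)$ for which both $|y|^2/\{p\sigma^2(1+g)\}$ and $\hat\sigma^2/\sigma^2$ lie in $[e^{-\xi},e^\xi]$. Chi-squared tail bounds and $0<\alpha<1$ give
$$E_M\,\Pi_n(D^c\mid Y)=M\{(g,\sigma)\notin D\}\le Ce^{-c_1n},$$
with $c_1>0$ depending only on $\xi$ and $\alpha$. If $c^2<c_1$, then (6) shows that the posterior concentrates on $D$ under $Q$.

Under $Q$, $|x|^2/p=1+u^2/p+o_Q(1)$. So for small $c$, $(g_0,\sigma_0)\in D$ with probability tending to one. Comparing two points of $D$, we find that the posterior concentrates on
$$\sigma^2\le e^{2\xi}\sigma_0^2,\qquad1+g\le e^{4\xi}(1+\xi)\le e^{5\xi}.$$
On this set $g/(1+g)\le5\xi=\delta/2$.

Given $(g,\sigma,Y)$, the variable $\langle a_J,\theta\rangle$ is normal, with mean $g\langle a_J,y\rangle/(1+g)$ and variance at most $\sigma^2$. Both $\langle a_J,y\rangle$ and $\langle a_J,\theta_0\rangle$ equal $\sigma_0t+O_Q(1)$. Hence both exceed $\langle a_J,\theta\rangle$ by at least $(1-\delta)\sigma_0t$, with joint probability tending to one.

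Finally, $|\theta_0|^2/\sigma_0^2\le\xi p+t^2+o_Q(n)$. For small $c$, the true parameter therefore lies in $\Theta_n$ with probability tending to one. Bounding the average over the true parameter by the supremum proves part 1.

*Part 2.* Sufficiency follows from part 2 of Corollary 1 and (A3). If $\log(1/\varepsilon_n)\ne o(n)$, then $r_n/\sqrt n$ is bounded away from zero along a subsequence. Part 1 and the inequality $\|b\|_\infty\ge\sqrt{\lambda_{\min}/n}\,\|b\|_V$ then rule out uniform consistency. ∎

**Proof of Theorem 5.** Translate and rescale so that $\gamma_n=0$ and $\sigma_0=1$. Then $y=\theta_0+Z$ with $Z$ standard normal, and $|\theta_0|^2=O(n)$. The quantity $p\rho_n(k)$ is the least squared distance from $\theta_0$ to the span of at most $k$ of the $a_j$.

*Step 1: conditional form of the posterior.* Let $(g,\sigma_*)$ be the initial draw from $\pi$, let $N$ be the number of steps, and let $\sigma$ be the final scale. Suppose that there are $k$ location steps, with indices $j_1,\dots,j_k$ and signed lengths $x_1,\dots,x_k$. Put
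$$\zeta=\sum_ix_ia_{j_i},\qquad v=(1+g)\sigma_*^2,\qquad T_\zeta=|y-\zeta|^2/p .$$
Condition on everything in the construction except its Gaussian vectors. The variances added by the scale steps telescope, so $\theta\sim N_p(\zeta,(v-\sigma^2)I)$. The conditional posterior mean of $\theta$ is therefore
$$\tilde\theta=y-(\sigma^2/v)(y-\zeta).$$

Up to a term depending only on the data, the log likelihood of the conditioning variables is
$$\ell=-\frac p2\Big(\log v+\frac{T_\zeta}v\Big)-\frac d2\Big(\log\sigma^2+\frac{\hat\sigma^2}{\sigma^2}\Big).$$
Let $\ell^*(\zeta)$ be its value at $v=T_\zeta$ and $\sigma^2=\hat\sigma^2$. With $\psi(x)=x-1-\log x\ge0$,
$$\ell^*(\zeta)-\ell=\frac p2\,\psi(T_\zeta/v)+\frac d2\,\psi(\hat\sigma^2/\sigma^2).\tag{7}$$

We work on data events, of probability tending to one, on which $\hat\sigma^2=1+o(1)$ and $|Z|^2/p=1+o(1)$. By the *normalizer* we mean the prior expectation of $e^\ell$.

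*Step 2: localization.* Paths with $N=0$ show that the normalizer is at least $e^{-Cn}$. Put
$$H=|\log\sigma^2|+\log(v/\sigma^2)+T_\zeta/v .$$
Since $v\ge\sigma^2$, all three terms are nonnegative, and the formula for $\ell$ gives $\ell\le n(C-cH)$. Hence, for a constant $C'$,
$$\Pr(H>x\mid Y)\le e^{(C'-cx)n},\qquad\Pr(N>l\mid Y)\le e^{C'n}\varepsilon_n^{\,l}.\tag{8}$$

Put $l_n=\lceil(C'+1)n/\log(1/\varepsilon_n)\rceil$, which is $o(n)$. By (8), the posterior concentrates on a set $\Omega_n$ where $N\le l_n$ and $H$ is bounded. Every scale along a path lies between $\sigma$ and $\sqrt v$. So there is a constant $C_1\ge2$ such that, on $\Omega_n$, all scales lie in $[1/C_1,C_1]$ and $T_\zeta\le C_1$.

There are $e^{o(n)}$ sets $J$ with $|J|\le l_n$. For each, the squared norm of the projection of $Z$ onto the span of $\theta_0$ and $\{a_j:j\in J\}$ is chi-squared with at most $l_n+1$ degrees of freedom. By a union bound, we may assume that all these squared norms are uniformly $o(n)$. Write $\rho_\zeta=|\theta_0-\zeta|^2/p$. Then, uniformly over $k\le l_n$ and $T_\zeta\le C_1$,
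$$\langle Z,\theta_0-\zeta\rangle=o(n),\qquad T_\zeta=1+\rho_\zeta+o(1).\tag{9}$$

*Step 3: the variances are nearly optimal given $\zeta$.* Fix $\delta>0$. Suppose that $T_\zeta$ is bounded and at least $1-o(1)$, and consider paths without scale steps. By (7), there is $\delta'\in(0,1/2)$ such that, for large $n$,
$$\ell\ge\ell^*(\zeta)-\delta n/2\quad\text{if }|\sigma_*-1|<\delta'\text{ and }0<g-(T_\zeta-1)_+<\delta'.\tag{10}$$
By full support and compactness, the $\pi$-mass of this set of $(g,\sigma_*)$ is bounded below by a constant $c(\delta)>0$.

Let $f$ be the standard Cauchy density. On lists $(j_i,x_i)_{i\le k}$, let $\nu$ be the measure with density $(\varepsilon_n/p)^k\prod_if(x_i)$ with respect to counting and Lebesgue measure. Put
$$I=\int_{\{k\le l_n,\ T_\zeta\le C_1\}}e^{\ell^*(\zeta)}\,d\nu .$$
A Cauchy density with scale in $[1/C_1,C_1]$ lies between $f/C_1$ and $C_1f$. Also, the prior probability of $N\ge k$ is $\varepsilon_n^k$. So the prior law of the list, restricted to $\Omega_n$, is at most $C_1^{l_n}\nu$. It follows that the set $\Omega_n\cap\{\ell\le\ell^*(\zeta)-\delta n\}$ contributes at most
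$$C_1^{l_n}e^{-\delta n}I$$
to the normalizer. By (10), paths without scale steps contribute at least
$$(1-\varepsilon_n)\,c(\delta)\,(2C_1)^{-l_n}e^{-\delta n/2}I .$$
The ratio tends to zero because $l_n=o(n)$. As $\delta$ is arbitrary, (7) shows that $v/T_\zeta\to1$ and $\sigma^2\to1$ in posterior probability.

*Step 4: comparison with the best center.* Let $\zeta^*=\sum_{j\in J}x_j^*a_j$, with $|J|\le k_n$, attain $\rho_n(k_n)$. By (A3), $|x_j^*|\le C\sqrt n$. Since $\zeta^*$ is nonrandom, we may assume that $T_{\zeta^*}=1+\rho_n(k_n)+o(1)$.

Consider paths that consist of one location step for each $j\in J$, with length within $1/n$ of $x_j^*$. For these paths $|\zeta-\zeta^*|\le1$. Given any $\sigma_*\in[1/2,2]$, they have probability at least
$$(1-\varepsilon_n)\{c\,\varepsilon_n/(pn^2)\}^{k_n}=e^{-o(n)}.$$
By (10), the normalizer is therefore at least $\exp\{\ell^*(\zeta^*)-\delta n\}$ for large $n$. Thus the posterior concentrates on $\ell^*(\zeta)\ge\ell\ge\ell^*(\zeta^*)-2\delta n$. There $\log T_\zeta\le\log T_{\zeta^*}+4\delta n/p$. With (9), and since $\delta$ is arbitrary, $\rho_\zeta\le\rho_n(k_n)+o(1)$ in posterior probability.

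*Step 5: the loss.* Put $B=\sigma^2/v$. By Step 3 and (9), $B=1/(1+\rho_\zeta)+o(1)$ in posterior probability. Since $\tilde\theta-\theta_0=(1-B)Z-B(\theta_0-\zeta)$, (9) and Step 4 give
$$\frac{|\tilde\theta-\theta_0|^2}p=(1-B)^2+B^2\rho_\zeta+o(1)=\frac{\rho_\zeta}{1+\rho_\zeta}+o(1)\le\frac{\rho_n(k_n)}{1+\rho_n(k_n)}+o(1),$$
again in posterior probability.

The left side is always at most $2|Z|^2/p+2\sigma^2T_\zeta/v\le Ce^{2H}$. By (8) it is uniformly integrable under the posterior, so the bound also holds for its posterior mean. Since $V^{-1/2}\bar\beta=E(\tilde\theta\mid Y)$, Jensen's inequality completes the proof. ∎
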